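# Converse Lyapunov theorems for a class of switched descriptor systems: rational functions suffice, convex and polynomial functions do not

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which Lyapunov functions are needed when a linear system switches, with continuous state, between a standard mode and a descriptor mode. Under a rank condition of Sajja, Corless, Zeheb and Shorten, exponential stability is equivalent to the existence of a homogeneous rational Lyapunov function, whatever the index. Convex and polynomial functions do not suffice. In every dimension $n\ge3$, the pairs with index one and rank-one difference include an open set of exponentially stable systems with no convex and no real-analytic Lyapunov function, even locally. Observable third order pairs of this type are classified when both modes are stable and the descriptor mode is sufficiently fast. Stability then holds exactly when a rightmost eigenvalue of the standard mode is real, and a polynomial Lyapunov function exists exactly when its three eigenvalues form an arithmetic progression.

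## I. Introduction

A descriptor system combines differential equations with algebraic constraints. When a constraint can be engaged and released, as in a locking mechanism, the model switches between modes of different indices. Sajja, Corless, Zeheb and Shorten [1] gave quadratic stability tests for such models. Their spectral test for a standard mode and an index one mode assumes that the state is continuous, so the constraint is engaged only when the state already satisfies it. They leave non-quadratic Lyapunov functions for later study.

For arbitrary switching between standard linear systems, exponential stability can always be proved with a norm, and also with a polynomial [2], [3]. Norms still suffice for descriptor systems that jump according to consistency projectors [4], and mode-dependent norms suffice under dwell-time restrictions [5]. For modes joined by gluing conditions, quadratic sufficient conditions are given in [6]. Negative results are known in other settings: convex functions can fail for switching stabilization [7], and Liu and Fitzsimmons [8] recently found a stable nonlinear homogeneous vector field with no polynomial Lyapunov function. Rational Lyapunov functions exist for stable homogeneous vector fields [9] and for a class of complementarity systems [10].

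We ask whether the stability of the continuous-state systems in [1] can always be proved with a norm or a polynomial. This seems plausible, since the solutions for each switching signal form a linear space. The answer is negative, and remains so under small perturbations within the class (Theorem 4). For third order systems with a fast descriptor mode, we determine exactly when a polynomial exists (Theorem 3). We also give two replacements: a converse theorem with rational functions under the rank condition of [1] (Theorem 1), and a sharp third order test based on an indefinite quadratic form (Theorem 2).

## II. Preliminary Results

### A. The switched system

Consider
$$
E_{\sigma(t)}\dot x=A_{\sigma(t)}x,\qquad \sigma(t)\in\{1,2\},\quad x(t)\in\mathbb R^n, \tag{1}
$$
where $A_1,A_2,E_1$ are nonsingular and $E_2$ is singular. Put $B_i=A_i^{-1}E_i$. The *index* of mode 2 is the least $k$ with $\operatorname{Im}B_2^{k+1}=\operatorname{Im}B_2^k$, and its *consistency space* is $\mathcal C=\operatorname{Im}B_2^k$. With $A=B_1^{-1}$ and $\tilde A=(B_2|_{\mathcal C})^{-1}$, the two modes are
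$$
\dot x=Ax\qquad\text{and}\qquad \dot x=\tilde Ax,\quad x\in\mathcal C .
$$

A *solution* is a continuous function that follows these modes with finitely many switches in each bounded interval. The system is *globally uniformly exponentially stable* (GUES) if there are $L,a>0$ such that all solutions satisfy $\|x(t)\|\le Le^{-at}\|x(0)\|$ for $t\ge0$.

The rank condition of [1, Lemma 4] is
$$
\operatorname{rank}(B_1-B_2)=\operatorname{rank}B_1-\operatorname{rank}B_2. \tag{2}
$$
We call (1) a *rank-one pair* if mode 2 has index one and $B_2=B_1-gh^T$ for some vectors $g,h$. Such pairs satisfy (2). We give them the topology inherited from $(B_1,B_2)$, in which $A$, $\mathcal C$ and $\tilde A$ vary continuously.

**Lemma 1.** *Suppose (2) holds. If $x\in\mathcal C$ and $Ax\in\mathcal C$, then $Ax=\tilde Ax$.*

*Proof:* The images of $B_2$ and $B_1-B_2$ span $\mathbb R^n$, so by (2) they meet only at zero. Let $v=Ax$. The vector $(B_1-B_2)v=x-B_2v$ lies in both images. Hence $B_2v=x$, and $v\in\mathcal C$ gives $v=\tilde Ax$. **Q.E.D.**

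Let $\mathcal F(x)=\{Ax\}$ for $x\notin\mathcal C$, and let $\mathcal F(x)$ be the segment joining $Ax$ and $\tilde Ax$ for $x\in\mathcal C$. This map is upper semicontinuous with compact convex values. Therefore locally uniform limits of solutions of $\dot x\in\mathcal F(x)$ are again solutions of this inclusion. The next proof uses a leading-term argument of the kind that excludes Zeno behaviour in complementarity systems [11].

**Lemma 2.** *Suppose (2) holds. Then the absolutely continuous solutions of $\dot x\in\mathcal F(x)$ are exactly the solutions of (1).*

*Proof:* Every solution of (1) solves the inclusion. Conversely, let $x$ solve the inclusion. Choose a matrix $C$ with kernel $\mathcal C$, and put $u=CAx$. By Lemma 1, the linear map $\tilde A-A$ on $\mathcal C$ vanishes wherever $CA$ does. Thus $\|\dot x-Ax\|\le L\|u\|$ almost everywhere, for some constant $L$.

Fix $t_*$ and let $u_0(t)=CAe^{A(t-t_*)}x(t_*)$. Near $t_*$, variation of constants gives
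$$
\|u(t)-u_0(t)\|\le L'\Big|\int_{t_*}^t\|u(s)\|\,ds\Big|. \tag{3}
$$
If $u_0\equiv0$, Gronwall's inequality gives $u=0$, and $x$ follows mode 1 near $t_*$.

Otherwise $u_0(t)=(t-t_*)^jv+O(|t-t_*|^{j+1})$ for some $j\ge0$ and $v\ne0$. Gronwall's inequality gives $u=O(|t-t_*|^j)$, and then (3) shows that $u$ has the same expansion as $u_0$. So $v^Tu$ has no zero in some interval $(t_*,t_*+\epsilon]$.

While $x\notin\mathcal C$, the derivative of $v^TCx$ is $v^Tu$. By Rolle's theorem, $x$ cannot leave $\mathcal C$ and return within $[t_*,t_*+\epsilon]$. Hence the times in this interval at which $x\in\mathcal C$ form an interval $J$, possibly empty or a single point. Outside $J$, $x$ follows mode 1. Almost everywhere in $J$ we have $\dot x\in\mathcal C$, so either $\dot x=\tilde Ax$ or $Ax\in\mathcal C$. In the second case Lemma 1 again gives $\dot x=\tilde Ax$.

The same argument applies to the left of $t_*$. By compactness, finitely many switches suffice on each bounded interval. **Q.E.D.**

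### B. Lyapunov functions

We use a weak definition for the negative results and a strong one for the converse theorem. A *form* is a homogeneous polynomial.

**Definition 1.** A *Lyapunov function* for (1) is a continuous positive definite function $V$ on a ball about zero that does not increase along solutions in that ball. It is *strict* if it is defined on $\mathbb R^n$, homogeneous of positive degree, $C^1$ away from zero, and
$$
DV(x)Ax<0\quad(x\ne0),\qquad DV(x)\tilde Ax<0\quad(0\ne x\in\mathcal C).
$$

A strict Lyapunov function implies GUES, by homogeneity and compactness of the unit sphere. Mode-dependent functions $V_1,V_2$ that do not increase at switches, as in [1, Theorem 1], give nothing more. Indeed, both switches are allowed at every point of $\mathcal C$, so $V_2=V_1$ there.

**Lemma 3.** *If (1) has a convex Lyapunov function, some norm is nonincreasing along all solutions. If it has a Lyapunov function that is real-analytic near zero, some nonzero nonnegative form of positive degree is nonincreasing along all solutions.*

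*Proof:* Scalar multiples of solutions are solutions. In the convex case, a small sublevel set $S$ is a compact, convex, invariant neighbourhood of zero. Take the norm with unit ball $S\cap(-S)$. In the analytic case, take the lowest nonzero Taylor term, $\lim_{s\downarrow0}s^{-d}V(sx)$. **Q.E.D.**

The next test allows a form that is indefinite off $\mathcal C$. It is related to the surface Lyapunov functions of [12], and for fixed $\gamma$ it consists of linear matrix inequalities (LMIs).

**Lemma 4.** *Let $P,Q$ be quadratic forms, with $P$ positive definite and $Q\ge0$ on $\mathcal C$, and let $\gamma\ge0$. Suppose that, at nonzero states,*

- *(a) $\dot P<0$ and $\dot Q+2\gamma Q\le0$ in mode 1;*
- *(b) $\dot P+\dot Q<0$ in mode 2.*

*Then (1) is GUES.*

*Proof:* Let $V=P+\max(Q,0)$. In mode 1, $e^{2\gamma t}Q$ is nonincreasing, and hence so is $\max(Q,0)$. In mode 2, $V=P+Q$. Thus $\dot V\le-c\|x\|^2$ almost everywhere, for some $c>0$. Also, $V$ lies between two positive multiples of $\|x\|^2$. **Q.E.D.**

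We close this section by showing why a converse theorem needs a hypothesis such as (2). Below, $e_i$ is the $i$th coordinate vector.

**Example 1 (No Lipschitz Lyapunov function).** Let $E_1=I$, $E_2=\operatorname{diag}(1,1,0,0)$ and
$$
A_1=\begin{bmatrix}-1&0&0&0\\1&-1&0&0\\0&1&-1&0\\0&0&1&-1\end{bmatrix},\qquad
A_2=\begin{bmatrix}2&9&0&0\\-1&-4&0&0\\0&0&1&0\\0&0&0&1\end{bmatrix}.
$$
Both modes are stable, and $\mathcal C=\operatorname{span}(e_1,e_2)$. Starting from $ae_1+be_2$, mode 1 gives
$$
e^tx_3=at^2/2+bt,\qquad e^tx_4=at^3/6+bt^2/2 .
$$
For $t>0$ these vanish together only if $a=b=0$. So a nonzero solution switches at most twice, and the system is GUES.

Suppose $V$ is a locally Lipschitz Lyapunov function. Let $x=re_1$ with $r>0$ small, and put $y=x+tAx\in\mathcal C$. Then $y=e^{At}x+O(t^2)$. Since $(A+\tilde A)e_1=e_1$, we also have $e^{\tilde At}y=(1+t)x+O(t^2)$. Hence $V((1+t)x)\le V(x)+O(t^2)$ as $t\downarrow0$. Thus $V(re_1)$ is nonincreasing in $r$, which contradicts positive definiteness.

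## III. Main Results

### A. A converse theorem

We recall three results.

- **(R1)** [13] If an upper semicontinuous inclusion $\dot x\in\mathcal F(x)$ with nonempty compact convex values is GUES, there is a smooth, positive definite, radially unbounded $W$ with $DW(x)v<0$ for all $x\ne0$ and $v\in\mathcal F(x)$.
- **(R2)** [9, Lemma 2.1] An even $C^1$ function, homogeneous of degree two, can be approximated uniformly on the unit sphere, together with its gradient, by functions $F(x)/\|x\|^{2d-2}$ with $F$ a form of degree $2d$.
- **(R3)** [14] If $G$ is a positive definite form, then $\|x\|^{2r}G$ is a sum of squares for all large integers $r$.

For a form $F$ of degree $2d$ and a linear map $M$, put
$$
G_M(x)=(2d-2)F(x)\,x^TMx-\|x\|^2DF(x)Mx .
$$
The derivative of $F/\|x\|^{2d-2}$ along $\dot x=Mx$ is $-G_M/\|x\|^{2d}$. Once Lemma 2 is available, the next proof follows the method of [9], [15].

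**Theorem 1.** *Suppose (2) holds, with mode 2 of any index. The following are equivalent.*

- *(a) Every solution of (1) tends to zero.*
- *(b) System (1) is GUES.*
- *(c) There is a strict Lyapunov function $F(x)/\|x\|^{2d-2}$, with $F$ a form of degree $2d$.*
- *(d) For some form $F$ of some degree $2d$, the forms $F-\|x\|^{2d}$, $G_A-\|x\|^{2d+2}$ and $(G_{\tilde A}-\|x\|^{2d+2})|_{\mathcal C}$ are sums of squares.*

*Proof:* Clearly (d) implies (c), (c) implies (b), and (b) implies (a).

Assume (a). We claim there is $T$ such that every solution with $\|x(0)\|=1$ has norm below $1/2$ at some time in $[0,T]$. Otherwise, there are solutions $x_j$ with $\|x_j(0)\|=1$ and $\|x_j\|\ge1/2$ on $[0,j]$. All solutions satisfy $\|\dot x\|\le L\|x\|$ for a fixed $L$, so a subsequence converges locally uniformly. By Lemma 2 the limit solves (1), contradicting (a). Iterating the claim, and using the same growth bound between the selected times, gives (b).

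Assume (b). By Lemma 2, (R1) provides a function $W$. Let $\phi$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$, with $\phi'>0$ in between. Put
$$
U(x)=\int_0^\infty\big[\phi(W(sx))+\phi(W(-sx))\big]s^{-3}\,ds .
$$
This function is even, positive definite, $C^1$ and homogeneous of degree two. Differentiation under the integral shows that it is a strict Lyapunov function. The strict inequalities survive the approximation in (R2), which gives (c).

Assume (c), and scale $F$ so that the three forms in (d) are positive definite. Replacing $(F,d)$ by $(\|x\|^{2r}F,d+r)$ multiplies each of them by $\|x\|^{2r}$. Now (R3) gives (d). **Q.E.D.**

**Comment 1.** For each $d$, condition (d) is an LMI feasibility problem. We give no bound on $d$. Condition (c) also shows that GUES is an open property among rank-one pairs.

### B. A test for third order systems

Let $p(s)=s^3+p_2s^2+p_1s+p_0$ and $q(s)=s^2+q_1s+q_0$ be Hurwitz. Take $E_1=I$ and
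$$
A_1=\begin{bmatrix}0&0&-p_0\\1&0&-p_1\\0&1&-p_2\end{bmatrix},\quad
E_2=\begin{bmatrix}1&0&-q_0\\0&1&-q_1\\0&0&0\end{bmatrix},\quad
A_2=\begin{bmatrix}0&-q_0&0\\1&-q_1&0\\0&0&1\end{bmatrix}. \tag{4}
$$
The modes have characteristic polynomials $p$ and $q$, and mode 2 is
$$
\dot x_1=-q_0x_2,\qquad \dot x_2=x_1-q_1x_2,\qquad x_3=0 .
$$

Both $B_1$ and $B_2$ have last two columns $e_1,e_2$. Their first columns are $-(p_1,p_2,1)^T/p_0$ and $-(q_1,1,0)^T/q_0$. Thus (4) is the observer canonical form of any third order rank-one pair with stable modes and $(B_1,h)$ observable. This covers all third order systems satisfying hypotheses (a)–(c) of [1, Theorem 3].

We call $p$ *real-dominant* if one of its roots of largest real part is real. We write
$$
\xi(t)=e^{At}e_1 .
$$
Since $\xi(0),\dot\xi(0),\ddot\xi(0)$ are $e_1,e_2,e_3$, this curve spans $\mathbb R^3$.

**Theorem 2.** *Let $p$ be Hurwitz and real-dominant, and fix $q_0>0$. Then (4) is GUES for every $q_1>0$ if and only if $p_2q_0\ge p_0$.*

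*Proof:* Put $\kappa=p_0/p_2$. The Hurwitz conditions give $0<\kappa<p_1$. The positive definite form
$$
P_0=(x_1-\kappa x_3)^2+\kappa x_2^2+\kappa(p_1-\kappa)x_3^2
$$
satisfies $\dot P_0=-2p_0(p_1-\kappa)x_3^2$ in mode 1.

Since $p$ is real-dominant, it has a real root $-\gamma$ with $\alpha:=p_2-3\gamma\ge0$. Write $p(s-\gamma)=s^3+\alpha s^2+\beta s$, and define
$$
y_j=e_3^T(A+\gamma I)^jx,\qquad Q_0=y_1^2-2y_0y_2-2\alpha y_0y_1-\beta y_0^2 .
$$
In mode 1, the operator $d/dt+\gamma$ maps $y_0,y_1,y_2$ to $y_1,\ y_2,\ -\alpha y_2-\beta y_1$, respectively. Hence
$$
\dot Q_0+2\gamma Q_0=-2\alpha y_1^2\le0. \tag{5}
$$
On $\mathcal C$ we have $Q_0=x_2^2$, and so
$$
P_0+(q_0-\kappa)Q_0=x_1^2+q_0x_2^2=:H. \tag{6}
$$
In mode 2, $\dot H=-2q_0q_1x_2^2$.

Suppose $q_0\ge\kappa$. Let $W$ be a positive definite quadratic form with negative definite derivative in mode 1, and put
$$
P=P_0+\epsilon W,\qquad Q=(q_0-\kappa)Q_0. \tag{7}
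$$
Condition (a) of Lemma 4 holds for every $\epsilon>0$. In mode 2, $\dot H$ vanishes only on multiples of $e_1$. At $e_1$ we have $\dot W<0$, because $\tilde Ae_1=Ae_1$. So condition (b) holds for small $\epsilon$, and the system is GUES.

Suppose $q_0<\kappa$. For small $T>0$, start mode 1 at $x(0)=e_1+\delta e_2$, where
$$
\delta=-\xi_3(T)/\dot\xi_3(T)=-T/2+O(T^2).
$$
Then $x(T)\in\mathcal C$, and $x_3=O(T^2)$ on $[0,T]$. So $P_0$ changes by $O(T^5)$. By (5), $Q_0$ falls by at least $(1-e^{-2\gamma T})\delta^2=\gamma T^3/2+O(T^4)$. By (6), we can fix $T$ with $H(x(T))>H(x(0))$.

When $q_1=0$, mode 2 rotates along the level ellipses of $H$, and carries $x(T)$ to $\mu x(0)$ with $\mu>1$. It crosses this ray transversally, so the same is true for small $q_1>0$. Repeating the cycle gives an unbounded solution. **Q.E.D.**

### C. Failure of convex and polynomial functions

Fix $p$ and $\zeta>0$, and speed up the descriptor mode by taking
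$$
q(s)=s^2+2\zeta\omega s+\omega^2 \tag{8}
$$
with $\omega$ large. In the variables $\eta=(x_1/\omega,\,x_2)$ and the time $\tau=\omega t$, mode 2 becomes
$$
\eta_1'=-\eta_2,\qquad \eta_2'=\eta_1-2\zeta\eta_2. \tag{9}
$$
Along the solution from $(0,-1)$, $\eta_1$ first increases and eventually tends to zero. So this solution passes through the fourth quadrant and crosses the positive $\eta_1$-axis, transversally. On the way it meets the ray through $(1,-1)$.

To treat all $n\ge3$ at once, fix $\lambda_4,\dots,\lambda_n<0$ and append to both modes of (4) the equations
$$
\dot x_i=\lambda_ix_i+x_1,\qquad i=4,\dots,n. \tag{10}
$$
The added rows of $A_2(B_1-B_2)=A_2B_1-E_2$ vanish, and zero remains a simple eigenvalue of $B_2$. We therefore obtain a rank-one pair $\Sigma_\omega$ with $\mathcal C=\{x_3=0\}$. Its matrix $A$ and the curve $\xi(t)=e^{At}e_1$ do not depend on $\omega$.

**Lemma 5.** *There are $\rho,R>0$ such that, for all large $\omega$, every point of the closed ball*
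$$
K_\omega=\{x:\ \|x-\omega e_1+e_2+(2\rho/\omega)e_3\|\le\rho/\omega\}
$$
*is reached by a solution of $\Sigma_\omega$ with $\|x(0)\|<R$. For each such $\omega$, the same holds for all rank-one pairs sufficiently close to $\Sigma_\omega$.*

*Proof:* Follow mode 1 backwards from a point of $K_\omega$ for time at most $6\rho/\omega$. The speed is $O(\omega)$, so the state stays within $L\rho$ of $\omega e_1-e_2$, where $L$ is independent of $\rho\le1$ and of large $\omega$. For small $\rho$, this gives $\dot x_3=x_2-p_2x_3<-1/2$ throughout. Since $-3\rho/\omega\le x_3\le-\rho/\omega$ on $K_\omega$, the backward trajectory crosses $\mathcal C$ transversally within this time.

At the crossing, $\eta$ is within $L\rho$ of $(1,-1)$. The backward orbit of (9) from $(1,-1)$ crosses $\eta_1=0$ transversally. So, for small fixed $\rho$, following mode 2 backwards reaches $x_1=0$ in time $O(1/\omega)$, with $\eta$ bounded. During this time $x_1=O(\omega)$, so $x_4,\dots,x_n$ stay bounded by (10). The final point therefore has norm below some $R$ independent of $\omega$.

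For fixed $\omega$, the transversal crossing of the consistency hyperplane persists under small perturbations, uniformly on the compact set $K_\omega$. Using the same durations in mode 2 proves the last statement. **Q.E.D.**

The next lemma must handle polynomials of unbounded degree. Following an idea of Bombieri [16], we take a limit of their normalized logarithms, which are plurisubharmonic (psh) on $\mathbb C^n$. We use three classical facts.

- **(R4)** A polynomial of degree $d$ bounded in modulus by $1$ on a real ball is bounded by $b_n^d$ on the complex ball with the same centre and radius, where $b_n$ depends only on $n$. This is Bernstein's growth inequality, applied in each variable on an inscribed cube.
- **(R5)** [17] A sequence of psh functions on $\mathbb C^n$, locally uniformly bounded above, either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ to a psh function $u\not\equiv-\infty$. Also, the maximum of a psh function on a ball of radius $r$ with fixed centre is convex in $\log r$.
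- **(R6)** (Siu [18]) For psh $u\not\equiv-\infty$, let $\nu(a)=\liminf_{z\to a}u(z)/\log\|z-a\|$ be its Lelong number. For every $c>0$, the set $\{\nu\ge c\}$ is a proper complex analytic subset.

**Lemma 6.** *Let $\omega_j\to\infty$. For each $j$, take a rank-one pair with the reachability property of Lemma 5 for $\omega=\omega_j$, and suppose that the mode 1 matrices of these pairs tend to $A$.*

- *(a) If all these pairs have convex Lyapunov functions, then $\xi$ does not span $\mathbb R^n$.*
- *(b) If they all have real-analytic Lyapunov functions, some nonzero complex form vanishes on $\xi$. If $n=3$, some nonzero quadratic form does so.*

*Proof:* Let $N_j$ be the norm from Lemma 3 in case (a). In case (b), let $N_j=|V_j|^{1/d_j}$, where $V_j$ is the form from Lemma 3 and $d_j$ is its degree. Scale $N_j$ to have maximum $1$ on the real unit ball.

We have $N_j\le R$ on $K_{\omega_j}$. Fix $t\ge0$, apply mode 1 for time $t$, and divide by $\omega_j$. This gives $c>0$ and points $a_j\to\xi(t)$ such that
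$$
N_j(x)\le R/\omega_j\quad\text{for real }x\text{ with }\|x-a_j\|\le c\,\omega_j^{-2}. \tag{11}
$$

(a) The norms $N_j$ are 1-Lipschitz, so (11) gives $N_j(\xi(t))\to0$ for each $t$. If $\xi$ contained a basis, the norms would tend to zero uniformly on the unit ball, contrary to their scaling.

(b) Put $u_j=\log N_j$ on $\mathbb C^n$. By (R4), $u_j(z)\le\log(b_n\|z\|)$, and each $u_j$ vanishes somewhere on the unit sphere. By (R5), we may assume that $u_j\to u\not\equiv-\infty$ in $L^1_{\rm loc}$ and almost everywhere. The limit satisfies
$$
u(z)\le\log(b_n\|z\|),\qquad u(sz)=u(z)+\log|s|\quad(0\ne s\in\mathbb C). \tag{12}
$$

Let $m_j(r)$ be the maximum of $u_j$ on the complex ball of radius $r$ about $a_j$. There is $L$, independent of $j$, such that
$$
m_j(r)\le\tfrac12\log r+L
$$
at $r=c\,\omega_j^{-2}$, by (11) and (R4), and also at $r=1$. By convexity in $\log r$, the bound holds between these radii. Passing to the limit gives
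$$
u(z)\le\tfrac12\log\|z-\xi(t)\|+L\qquad(0<\|z-\xi(t)\|<1),
$$
first almost everywhere, and then everywhere by the sub-mean-value inequality.

Thus $\xi(t)$ belongs to $Z=\{\nu\ge1/2\}$ for all $t\ge0$. By (R6) and (12), $Z$ is a proper analytic cone. By Chow's theorem it is defined by forms. This proves the first claim.

Now let $n=3$, and let $\Gamma$ be the Zariski closure of $\xi$ in the complex projective plane. It is a curve, since $\xi$ spans $\mathbb R^3$ and lies in $Z$. It is irreducible, since $\xi$ is analytic. Let $m$ be its degree.

The cone over $\Gamma$ lies in $Z$. A generic line $s\mapsto a+sb$ meets this cone at $m$ distinct points and has $u(a)>-\infty$. By (12), the subharmonic function $s\mapsto u(a+sb)$ has total Riesz mass at most $1$. It has mass at least $1/2$ at each of the $m$ points. Hence $m\le2$. **Q.E.D.**

We can now classify the third order systems with a fast descriptor mode. Three complex numbers, counted with multiplicity, form an *arithmetic progression* if one is the mean of the other two.

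**Theorem 3.** *Let $p$ be a Hurwitz cubic and let $\zeta>0$. For all sufficiently large $\omega$, system (4), (8) has the following properties.*

- *(a) It is GUES if $p$ is real-dominant. Otherwise it has an unbounded solution.*
- *(b) It has no convex Lyapunov function.*
- *(c) If the roots of $p$ form an arithmetic progression, it has a strict polynomial Lyapunov function. Otherwise it has no real-analytic Lyapunov function.*

*Proof:* (a) The first claim follows from Theorem 2. If $p$ is not real-dominant, a complex pair of roots lies strictly to the right of the real root. The impulse response $\xi_3$ of $1/p$ then has a simple zero $T>0$. Thus $\xi(T)=(a,b,0)^T$ with $b=\dot\xi_3(T)\ne0$.

Switch to mode 2 at this point. The initial value for (9) is $(a/\omega,b)$, which tends to $(0,b)$. By the transversal crossing noted after (9), the state reaches $\omega(-\mu b+o(1))e_1$, with $\mu>0$ fixed. For large $\omega$, repeating this cycle gives an unbounded solution.

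(b) Since $\xi$ spans $\mathbb R^3$, Lemma 6(a) excludes any sequence $\omega_j\to\infty$ for which convex Lyapunov functions exist.

(c) The entries of $\xi$ form a basis of the solutions of $p(d/dt)w=0$. So a nonzero quadratic form vanishes on $\xi$ only if the six pairwise products of such a basis are linearly dependent.

Suppose the roots are not in arithmetic progression. If they are distinct, their six pairwise sums are distinct, and the products are independent. If they are $\lambda,\lambda,\mu$ with $\lambda\ne\mu$, the products are
$$
e^{2\lambda t},\quad te^{2\lambda t},\quad t^2e^{2\lambda t},\quad e^{(\lambda+\mu)t},\quad te^{(\lambda+\mu)t},\quad e^{2\mu t},
$$
which are also independent. Lemma 6(b) therefore excludes analytic Lyapunov functions for all large $\omega$.

Suppose the roots are in arithmetic progression. Then $-p_2/3$ is a root, so we may take $\gamma=p_2/3$ and $\alpha=0$ in (5). For $q_0>\kappa$, take $P,Q$ from (7) and put
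$$
V_\pm=P\pm Q,\qquad V=V_+^d+V_-^d=2\sum_{j\text{ even}}\binom dj P^{d-j}Q^j .
$$
The form $V$ is positive definite. In mode 1 we have $\dot P<0$ and $\dot Q=-2\gamma Q$, so $\dot V<0$. In mode 2 we have $V_+>0$, $\dot V_+<0$ and
$$
\dot V=d\,V_+^{d-1}\big[\dot V_++(V_-/V_+)^{d-1}\dot V_-\big].
$$
On $\mathcal C$, $Q=(q_0-\kappa)x_2^2$. Hence $V_->0$ and $\dot V_-<0$ near $\pm e_1$. On the rest of the unit circle of $\mathcal C$, $|V_-/V_+|$ is bounded by a constant less than one. The bracket is therefore negative on the whole circle for large $d$. **Q.E.D.**

**Theorem 4.** *For every $n\ge3$, there is a nonempty open set of rank-one pairs on $\mathbb R^n$ that are GUES and have neither a convex nor a real-analytic Lyapunov function. For $n\le2$, every GUES system (1) has a quadratic Lyapunov function.*

*Proof:* Choose negative numbers $\lambda_1,\dots,\lambda_n$ that are algebraically independent over $\mathbb Q$. Use the first three as the roots of $p$ and the others in (10). By Theorem 2 and the stability of the filters (10), $\Sigma_\omega$ is GUES for large $\omega$. By Comment 1, so are all nearby rank-one pairs.

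The Laplace transforms of $\xi_3$, and of $\xi_i$ for $i\ge4$, are
$$
\frac1{p(s)}\qquad\text{and}\qquad\frac{s^2+p_2s+p_1}{p(s)(s-\lambda_i)} .
$$
By algebraic independence, every $\lambda_i$ occurs as a pole. So $\xi(t)=\sum_i e^{\lambda_it}v_i$ for a basis of eigenvectors $v_i$. Distinct monomials in the functions $e^{\lambda_it}$ have distinct exponents. Hence no nonzero form vanishes on $\xi$.

If the first assertion were false, then for every large integer $\omega$ there would be pairs arbitrarily close to $\Sigma_\omega$ with a convex or an analytic Lyapunov function. By Lemma 5, we could choose a sequence of them satisfying the hypotheses of Lemma 6(a) or 6(b). Both conclusions are impossible.

If $n\le2$, then $\dim\mathcal C\le1$, and mode 2 simply contracts the state along a line. Any quadratic Lyapunov function for mode 1 then works. **Q.E.D.**

**Comment 2.** The open set contains pairs satisfying the controllability and observability hypotheses of [1, Theorem 3]. To obtain them, perturb $(B_1,g,h)$ and rescale $g$ so that $h^TB_1^{-1}g=1$, which keeps $B_2$ singular.

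**Comment 3.** These systems owe their stability to the continuity requirement. Suppose instead that switching is allowed at every state, with a jump by some linear projector $\Pi$ onto $\mathcal C$. If the products $M$ of the maps $e^{At}$ and $e^{\tilde At}\Pi$, $t\ge0$, were bounded, then $\sup_M\|Mx\|$ would be a convex Lyapunov function for (1). So these products are unbounded for every choice of $\Pi$.

### D. Modes of index one and index two

**Corollary 1.** *In every dimension at least four, there is a GUES system switching between modes of indices one and two, with full rank decompositions $\hat E_i=X_iY^T$ and $Y^T\hat x$ continuous, that has no convex and no real-analytic Lyapunov function. This remains true for mode-dependent functions that do not increase at switches.*

*Proof:* Take a pair from Theorem 4 and a vector $r$ that is not orthogonal to $\ker B_2$. Put
$$
\hat A_i=I,\qquad X_i=\begin{bmatrix}B_i\\ r^T\end{bmatrix},\qquad Y=\begin{bmatrix}I\\0\end{bmatrix}.
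$$
The factors have full column rank, and $\hat E_i^{k+1}=X_iB_i^kY^T$. So the indices are one and two. As in the order reduction of [1, Theorem 4], the solutions are $\hat x=(x,r^T\dot x)$, where $x$ solves (1). This gives GUES.

In each mode, $\hat x$ is an injective linear function of $x$. Mode-dependent Lyapunov functions therefore pull back to (1), preserving convexity or analyticity. The observation after Definition 1 now gives a contradiction. **Q.E.D.**

## IV. Numerical Examples

**Example 2 (No convex or analytic Lyapunov function).** In (4), take
$$
p(s)=(s+1)(s+2)(s+4),\qquad q(s)=(s+\omega)^2,\qquad \omega=5000 .
$$
Since $7q_0\ge8$, the system is GUES by Theorem 2. Here the negative conclusions can be checked by hand. With $z=e^{-t}$,
$$
\xi=\Big(\tfrac83z-2z^2+\tfrac13z^4,\ \ 2z-\tfrac52z^2+\tfrac12z^4,\ \ \tfrac13z-\tfrac12z^2+\tfrac16z^4\Big)^T .
$$
The last entry is $z(1-z)^2(z+2)/6$. So the trajectory never returns to $\mathcal C$ in real time. It does return at a complex time, where $z=-2$, at the point $v=(-8,-6,0)^T$.

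Let $V$ be a nonnegative form of degree $d\ge1$ that does not increase along solutions. Then $V(\xi)$ is a polynomial in $z$ of degree at most $4d$, bounded by $V(e_1)$ on $[0,1]$. Chebyshev's growth bound at $z=-2$ gives
$$
V(v)\le10^{4d}\,V(e_1).
$$
On the other hand, mode 2 carries $v$ to $\mu e_1$, where
$$
\mu=(6\omega-8)\,e^{-6\omega/(6\omega-8)}>11000 .
$$
Thus $\mu^dV(e_1)\le V(v)$, and $V(e_1)=0$. It follows that $V$ vanishes on the mode 2 orbit of $e_1$, hence on $\mathcal C$, hence on all the planes $e^{At}\mathcal C$ with $t\ge0$. So $V=0$.

If $N$ is a nonincreasing norm, apply the same Chebyshev bound to each linear functional dominated by $N$. This gives $\mu N(e_1)\le N(v)\le10^4N(e_1)$, which is impossible. Lemma 3 now excludes both classes.

**Example 3 (An arithmetic progression).** Keep $q$, and take $p(s)=(s+1)(s+2)(s+3)$. Then $\kappa=1$, $\gamma=2$, $\alpha=0$ and $\beta=-1$. Since $q_0>\kappa$, the construction in the proof of Theorem 3(c) gives a strict polynomial Lyapunov function. Moving one eigenvalue from $-3$ to $-4$ therefore removes every polynomial Lyapunov function, although the system remains GUES throughout the move.

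## V. Conclusions

Under the rank condition (2), stability of continuous switching between a standard mode and a descriptor mode can always be certified by a rational Lyapunov function found from LMIs. From dimension three onwards, convex functions and polynomials of all degrees fail on an open set of stable rank-one pairs. The exact classification obtained here covers observable third order pairs with a fast descriptor mode. Its extension to higher order, and a bound on the degree in Theorem 1, are left open.
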